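\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Ec{\mathcal{E}}
\def\Dc{\mathcal{D}}
\def\Tc{\mathcal{T}}
\def\Lc{\mathcal{L}}
\def\Vc{\mathcal{V}}
\def\Wc{\mathcal{W}}
\def\Rsf{\mathsf{R}}
\def\Asf{\mathsf{A}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{When Is a Restoration Network a Prior?\\ Sharp Transfer Laws for Rank-Deficient Degradations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks trained for one restoration task are increasingly reused as priors for other inverse problems. We determine how much of the prior such a network contains when its training degradation is rank-deficient. For strongly log-concave priors we obtain sharp exponents, with constants that do not depend on the image size. Any such prior that reproduces the optimal random-inpainting operator with error $\eps$ per pixel solves \emph{every} linear inverse problem of bounded signal-to-noise ratio with excess error $\eps^\alpha$, up to logarithms. The exponent is explicit, and no training task of the same difficulty has a larger one. The best $N$ fixed degradations of a given relative rank leave an error $N^{-\kappa}$, again with an explicit and optimal exponent. For stationary priors, one network for one periodic mask achieves this accuracy. Super-resolution networks leave an ambiguity that no amount of training removes. The main tool is an interpolation inequality for the difference of two optimal denoisers at three noise levels, which also gives polynomial transfer without log-concavity.
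\end{abstract}

\section{Introduction}

Recovering an image from degraded measurements requires a prior, and pre-trained denoisers are a standard way to supply one \citep{pnp,red}. This practice has a clear justification. By Tweedie's formula, the \emph{minimum mean-squared error (MMSE)} denoiser determines the distribution of noisy images, and hence that of clean images.

\citet{drp} proposed \emph{deep restoration priors (DRP)}, in which the denoiser is replaced by a network trained to invert a general degradation $H$. Their regularizer is the negative log-density of the degraded image, evaluated at $Hx$. It is constant along the null space of $H$, and their convergence theorem assumes that this null space is trivial. Their experiments, however, use super-resolution, where the null space contains most directions. This leaves open the premise of the method. Does a network that sees only a small part of each image contain the prior needed for other inverse problems?

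We answer this question quantitatively. For the priors considered here, accuracy on random inpainting forces accuracy on all linear inverse problems, however small the fraction of observed pixels. This includes problems with far more information than the training task. The loss is polynomial and independent of the image size, and we find its exact exponent. We also find the exact power law for the error left by finitely many fixed degradations, and we show that standard super-resolution does not determine even a stationary prior.

The proofs are collected in Appendix~\ref{app}.

\section{Background}

\textbf{Restoration Networks as Priors.} Several methods build on DRP. \citet{sharp} average its regularizer over an ensemble of degradations, and \citet{fire} use fixed points of degradation followed by restoration. These works identify the objective that an algorithm minimizes. Our question is whether the network determines the true prior.

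\textbf{Learning from Incomplete Data.} \citet{ambientgan} showed that randomly masked images determine the image distribution, with a sample bound that is exponential in the dimension. \citet{ambient} learn restoration operators from masked data. \citet{consistent} extend a denoiser to lower noise levels through a consistency equation. Exact identifiability is known for low-dimensional signal sets \citep{tachella} and for hidden Markov models under masked prediction \citep{masked}, and moments can be recovered from sufficiently many projections \citep{bodmann}. We know of no earlier dimension-free rate for transfer from a rank-deficient restoration task to all linear inverse problems over a nonparametric class of priors.

\textbf{Log-Convexity and Channel Comparison.} The closest technical precedent is due to \citet[Theorem~2.4]{kp}. They proved that the Rayleigh quotient of a conditional expectation, under one log-concave prior, is monotone in the noise level. We need an analogue for the difference of denoisers of two \emph{different} priors, which is a nonlinear problem. We obtain it by combining their viewpoint with the backward-uniqueness method of \citet{an} and \citet{bt}. Our comparison of masks with noise uses the entropic stability argument of \citet{ce} and the coordinate-by-coordinate argument of \citet{pw}. The lower bounds use Gaussian interpolation from spin glass theory \citep{talagrand} and the classical invisible functions of tomography \citep{ssw}.

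\textbf{Our contribution.} (1) We prove a dimension-free transfer law for random masks, with an exponent that is optimal among all training tasks of the same difficulty. (2) We give a transfer criterion for arbitrary degradations and determine the optimal accuracy of $N$ fixed ones. (3) We show that, for stationary priors, a single periodic mask can achieve any prescribed accuracy, whereas a fixed family of super-resolution networks always leaves a positive error.

\section{The Implicit Prior of a Restoration Network}

Let $x\in\R^n$ have law $p$, and let $y=Hx+\sigma z$. Here and below, $z$ denotes an independent standard Gaussian vector. We describe this task by its \emph{precision matrix} $Q=H^\top H/\sigma^2$. The statistic $\theta_Q=H^\top y/\sigma^2$ is sufficient and can be written as $Qx+Q^{1/2}z$. Given $\theta_Q=\theta$, the posterior is
\begin{equation}
p_{\theta,Q}(dx)=\exp\Big(\theta\cdot x-\tfrac12x^\top Qx-\Lambda_p(\theta,Q)\Big)\,p(dx),
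\end{equation}
where $\Lambda_p$ is the log-normalizer. We use this formula for all $\theta\in\R^n$. The posterior has mean $m_p=\nabla_\theta\Lambda_p$ and covariance $\Sigma_p=\nabla^2_\theta\Lambda_p$. The MMSE restoration operator is $\Rsf_p(y)=m_p(\theta_Q,Q)$.

If images follow $p$ but are restored using a prior $q$, the mean-squared error per pixel increases by exactly
\begin{equation}
\Ec_Q(p,q)=\frac1n\,\E_{x\sim p}\,|\Rsf_p(y)-\Rsf_q(y)|^2.
\end{equation}
A \emph{training ensemble} is a probability law $\nu$ on precision matrices with $Q\preceq\gamma I$, where $\gamma$ bounds the training signal-to-noise ratio (SNR). The network knows which degradation was drawn. The \emph{training error} and the \emph{transfer error} are
\begin{equation}
\Ec_\nu(p,q)=\E_{Q\sim\nu}\,\Ec_Q(p,q),\qquad \Tc_t(p,q)=\sup_{0\preceq Q\preceq tI}\Ec_Q(p,q).
\end{equation}
The supremum covers every linear inverse problem with Gaussian noise and SNR at most $t$.

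Suppose that a network $\Rsf$ has excess error at most $\eps/4$ per pixel on its training ensemble. We call $q$ an \emph{implicit prior} of $\Rsf$ if $\E|\Rsf_q(y)-\Rsf(y)|^2\le n\eps/4$ on the same inputs. This condition involves only the network and degraded images, and the true prior satisfies it. Every implicit prior obeys $\Ec_\nu(p,q)\le\eps$ by the triangle inequality. The question is therefore whether a small training error forces a small transfer error.

Two quantities govern the answer:
\begin{equation}
\rho(t)=\frac{t}{1+t},\qquad r(Q)=\frac1n\tr\big[Q(I+Q)^{-1}\big].
\end{equation}
The number $r(Q)$ is the fraction of the variance of a standard Gaussian image that the observation explains, so it measures the difficulty of the task. For denoising, $r(tI)=\rho(t)$.

\section{Transfer Analysis}

We first treat random masks and then general ensembles. We end with lower bounds for both.

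\begin{assumption}\label{as:slc}
The priors $p$ and $q$ are strongly log-concave: each has a density $e^{-|x|^2/2-V(x)}$ with $V:\R^n\to\R\cup\{\infty\}$ convex.
\end{assumption}

The quadratic term fixes the unit of intensity. The function $V$ can be any convex regularizer, such as total variation, and can include constraints. No smoothness, locality or stationarity is required.

Let $P_1,\dots,P_M$ be orthogonal projections that sum to $I$. They may select pixels, patches or lines in Fourier space. The \emph{random mask ensemble} is the law of $Q=\gamma\sum_i\xi_iP_i$, where the $\xi_i$ are independent Bernoulli variables of mean $\delta$.

\begin{theorem}\label{thm:mask}
Fix $\delta\in(0,1]$ and $\gamma,t>0$ with $\delta\rho(\gamma)\le\rho(t)$, and set
\[
\alpha=\frac{\log\rho(t)}{\log(\delta\rho(\gamma))}.
\]
There are $C,\eps_0>0$, depending only on $(\delta,\gamma,t)$, with the following property. If $\nu$ is a random mask ensemble, Assumption~\ref{as:slc} holds, and $\Ec_\nu(p,q)\le\eps\le\eps_0$, then
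\[
\Tc_t(p,q)\le C\,\eps^\alpha\log^4(1/\eps)\qquad\text{and}\qquad\frac1n\Wc_2^2(p,q)\le\frac{C}{\log(1/\eps)},
\]
where $\Wc_2$ is the quadratic Wasserstein distance.
\end{theorem}

The essential point is that $n$ does not appear in the bounds. Pixel masks reveal the whole image with probability $\delta^n$, which gives exact identifiability but no useful stability. The proof uses the hypothesis only to bound the relative entropy between the laws of masked observations. The theorem therefore also applies to priors fitted to masked data alone.

The main step concerns the denoising error $J(t)=\Ec_{tI}(p,q)$. Under Assumption~\ref{as:slc}, for $0<s\le t<T$,
\begin{equation}\label{eq:three}
J(t)\le J(s)^\vartheta\left[\Big(\frac{1+T}{1+t}\Big)^3J(T)\right]^{1-\vartheta},\qquad\vartheta=\frac{\log(\rho(T)/\rho(t))}{\log(\rho(T)/\rho(s))}.
\end{equation}
Agreement of two denoisers under heavy noise thus propagates to light noise. Masks control the heavy-noise level $s$ given by $\rho(s)=\delta\rho(\gamma)$, and light noise controls every target problem. This argument needs only a covariance bound.

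\begin{assumption}\label{as:lip}
The priors $p$ and $q$ have finite Laplace transforms. For some $T>\max(\gamma,t)$ and a target $0\preceq Q_\star\preceq tI$, we have $\Sigma_p(\theta,Q),\Sigma_q(\theta,Q)\preceq I$ for all $\theta$, whenever $Q=Q_\star$ or $Q=\sum_ic_iP_i$ with $0\le c_i\le T$.
\end{assumption}

Since $\Sigma_p=\nabla_\theta m_p$, this is a Lipschitz condition on restoration operators. It allows discrete priors and multimodal pixel distributions. For pixel masks and diagonal targets, it covers every law proportional to $e^{x^\top Ax/2}\prod_i p_i(dx_i)$ with $p_i$ supported on $[0,1]$ and $0\preceq A\preceq3I$, by the decomposition of \citet{bb}.

\begin{theorem}\label{thm:lip}
Let $\nu$ be a random mask ensemble and let Assumption~\ref{as:lip} hold. If $\Ec_\nu(p,q)\le\eps\le1$, then $\Ec_{Q_\star}(p,q)\le C\eps^c$, where $C,c>0$ depend only on $(\delta,\gamma,t,T)$.
\end{theorem}

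We now allow any ensemble, including a finite list of degradations.

\begin{assumption}\label{as:cover}
The ensemble covers order $k\ge1$: for some $\lambda\in(0,1]$, we have $\E_{Q\sim\nu}[Q^{\otimes j}]\succeq\lambda I$ for $1\le j\le k$.
\end{assumption}

For $k=1$, this is the familiar requirement that the degradations jointly see every direction. For pixel masks, order $k$ means that any $k$ pixels are sometimes observed together.

\begin{theorem}\label{thm:cover}
For every $t>0$ there are $C=C(t)$ and $\eps_0=\eps_0(k,\lambda,\gamma,t)>0$ such that, under Assumptions~\ref{as:slc} and~\ref{as:cover},
\[
\Ec_\nu(p,q)\le\eps_0\quad\Longrightarrow\quad\Tc_t(p,q)\le C\,k^4\rho(t)^k.
\]
\end{theorem}

The remaining error thus decays geometrically with the covering order, in every dimension. The next result limits what any choice of degradations can achieve. Its target problem is plain denoising.

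\begin{theorem}\label{thm:lower}
Fix $\gamma,t>0$.

(a) Let $r\in(0,1)$, and let $\nu_n$ be any training ensembles on $\R^n$ with $r(Q)\le r+o(1)$ in probability. For every sufficiently small $\eps>0$ and all sufficiently large $n$, there are $p,q$ satisfying Assumption~\ref{as:slc} with
\[
\Ec_{\nu_n}(p,q)\le\eps,\qquad\Ec_{tI}(p,q)\ge c\,\eps^{\log\rho(t)/\log r}\log^{-10}(1/\eps),
\]
where $c=c(r,t)>0$.

(b) Let $\delta\in(0,1)$ and $\kappa=\log\rho(t)/\log\delta$. Fix a sufficiently large $N$ and any $\eps>0$. For all sufficiently large $n$ and any precision matrices $Q_1,\dots,Q_N\preceq\gamma I$ of rank at most $\delta n$, there are $p,q$ satisfying Assumption~\ref{as:slc} with
\[
\max_j\Ec_{Q_j}(p,q)\le\eps,\qquad\Ec_{tI}(p,q)\ge N^{-\kappa}(\log N)^{-C},
\]
where $C=C(\delta,t)$.
\end{theorem}

Pixel masks have $r(Q)\to\delta\rho(\gamma)$, so part (a) matches the exponent in Theorem~\ref{thm:mask}. At equal difficulty, random inpainting and denoising (the case $\delta=1$) therefore have the same exponent, and no other linear degradation has a larger one. Part (b) is matched in the next section.

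\section{Results for Fixed Degradations}

In DRP, each network is trained for one fixed $H$. We now consider such networks on $m\times m$ images with periodic boundary conditions, so that $n=m^2$. A prior is \emph{stationary} if it is invariant under shifts.

\subsection{Inpainting with a Periodic Mask}

\begin{theorem}\label{thm:periodic}
Fix $\delta\in(0,1)$ and $\gamma,t>0$, and let $\kappa=\log\rho(t)/\log\delta$. For every sufficiently large $N=d^2$, there are $\eps_0>0$ and a $d\times d$ periodic mask keeping at most a fraction $\delta$ of the pixels, with the following property. Let $m$ be any multiple of $d$, and let $\nu$ be uniform on the $N$ shifts of the mask, at SNR $\gamma$. Under Assumption~\ref{as:slc},
\[
\Ec_\nu(p,q)\le\eps_0\quad\Longrightarrow\quad\Tc_t(p,q)\le N^{-\kappa}(\log N)^{C},\qquad C=C(\delta,t).
\]
If $p$ and $q$ are stationary, then $\Ec_\nu(p,q)$ equals the error for the single unshifted mask.
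\end{theorem}

Together with Theorem~\ref{thm:lower}(b), this shows that the best $N$ degradations of relative rank $\delta$ leave a worst-case error $N^{-\kappa+o(1)}$ in high dimension. For stationary priors, one network with an arbitrarily small sampling ratio reaches any prescribed accuracy, provided that its mask has a long enough period.

\subsection{Single Image Super Resolution}

\begin{theorem}\label{thm:sr}
Fix finitely many degradations, each a convolution with a finitely supported kernel followed by subsampling by an integer factor of at least $2$. For every sufficiently large $m$ divisible by these factors, there are stationary $p,q$ satisfying Assumption~\ref{as:slc} such that:

(a) $\Rsf_p=\Rsf_q$ exactly, for each degradation, each of its shifts, and every $\sigma>0$;

(b) $\Ec_{tI}(p,q)\ge c(t)>0$ for every $t>0$, where $c(t)$ does not depend on $m$.
\end{theorem}

This covers the bicubic $2\times$, $3\times$ and $4\times$ degradations of \citet{drp} taken together. Any guarantee that these networks determine the prior must use properties of images beyond stationarity and log-concavity. By Theorem~\ref{thm:periodic}, a different sampling pattern can make the ambiguity arbitrarily small without taking more samples.

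\section{Conclusion}

A rank-deficient restoration network can determine the prior needed for all linear inverse problems, with an accuracy that does not deteriorate with image size. For strongly log-concave priors, this accuracy follows two sharp power laws, one in the training error and one in the number of degradations. They suggest that a network meant to serve as a prior should be trained on degradations that cover high orders, such as random masks.

\section*{Limitations}

Natural images are not log-concave, and Assumption~\ref{as:lip} is uniform in the input. Some assumption is necessary. For $\delta<\delta'<1/2$, take the uniform law on a binary linear code with rate bounded away from one and dual distance above $\delta'n$. It has the same restoration operator as independent fair bits for all but an exponentially unlikely set of masks, yet $\Wc_2^2$ between the two laws is of order $n$.

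Our theorems certify every implicit prior in the stated classes. They do not give an efficient way to extract one, and they do not analyze the DRP iterates. The exponents become small at high target SNR. The logarithmic factors and the threshold in Theorem~\ref{thm:cover} are not optimized, and we do not claim that the Wasserstein rate is sharp. The priors in Theorem~\ref{thm:lower} need not be stationary. Finally, our lower bounds concern what the network determines, and do not apply to methods that also learn the prior from the test image.

\newpage
\appendix
\section{Theoretical Analysis of Transfer}\label{app}

\subsection{Basic Identities}

We use the following standard facts \citep{bgl}. Suppose that a law has density $e^{-x^\top Ax/2-V(x)}$, with $V$ convex and $A\succeq I$. Then its covariance is at most $A^{-1}$, it satisfies the Poincar\'e inequality $\mathrm{Var}f\le\E|\nabla f|^2$, and $1$-Lipschitz functions are sub-Gaussian with variance proxy $1$. We also use a consequence of the Donsker--Varadhan formula. If a random vector is sub-Gaussian with variance proxy $\varsigma$ under $\pi'$, and its means under $\pi$ and $\pi'$ differ by $w$, then
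\begin{equation}\label{eq:dv}
\mathrm{KL}(\pi\|\pi')\ge|w|^2/(2\varsigma).
\end{equation}

Set $\mu=1$ under Assumption~\ref{as:slc} and $\mu=0$ under Assumption~\ref{as:lip}. In both cases,
\begin{equation}\label{eq:cov}
0\preceq\Sigma_p(\theta,Q),\ \Sigma_q(\theta,Q)\preceq(I+\mu Q)^{-1}.
\end{equation}
Under Assumption~\ref{as:lip}, we use this bound, and the lemmas below, only for the matrices listed there. Let
\[
K(t)=\frac1{1+\mu t},\qquad a(t)=\exp\int_0^tK,\qquad\ell'(t)=\frac1{t\,a(t)}.
\]
For $\mu=1$ we have $a(t)=1+t$, and we take $\ell=\log\rho$.

If $\Sigma_p(\cdot,Q)\preceq\varsigma I$, Taylor's formula for $\Lambda_p$ shows that each $p_{\theta,Q}$ is sub-Gaussian with variance proxy $\varsigma$. Hence, for fixed $n$, all $\theta$-derivatives of $m_p$ are bounded, $m_p$ grows at most linearly, and $\theta_Q$ has moments of all orders. This justifies the differentiations, integrations by parts and uses of It\^o's formula below.

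Let $\psi=\Lambda_p-\Lambda_q$, $v=\nabla\psi=m_p-m_q$ and $\tilde m=(m_p+m_q)/2$. Fix $Q$ and evaluate these functions at $(\theta,uQ)$. By the innovation theorem \citep[Chapter~7]{ls}, the solution of
\begin{equation}\label{eq:sde}
d\theta_u=Qm_p(\theta_u,uQ)\,du+Q^{1/2}dB_u,\qquad\theta_0=0,
\end{equation}
with $B$ a Brownian motion, has at time $u$ the law of $\theta_{uQ}$ under $p$. Direct differentiation gives
\[
\partial_u\Lambda_p=-\tfrac12\tr(Q\Sigma_p)-\tfrac12m_p^\top Qm_p.
\]
For a vector field $f$, write $\Lc_f=\partial_u+\frac12\tr(Q\nabla^2)+(Qf)\cdot\nabla$. Subtracting the equation for $q$, we obtain
\begin{equation}\label{eq:pde}
\Lc_{\tilde m}\psi=0,\qquad\Lc_{m_p}\psi=\tfrac12v^\top Qv,\qquad\Lc_{m_p}v=-\Sigma_qQv.
\end{equation}
The third identity follows by taking the gradient of the second.

Let $n\Dc_Q$ be the relative entropy of the law of $\theta_Q$ under $p$ with respect to its law under $q$. The log-likelihood ratio is $\psi(\theta_Q,Q)$, so
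\begin{equation}\label{eq:kl}
n\Dc_Q=\frac12\int_0^1\E\big[(v^\top Qv)(\theta_u,uQ)\big]\,du.
\end{equation}

\begin{lemma}\label{lem:basic}
(a) If $Q\preceq\gamma I$ and \eqref{eq:cov} holds on the segment from $0$ to $Q$, then $\Dc_Q\le\frac12\gamma a(\gamma)^2\Ec_Q$.

(b) If $Q'\succeq Q+\tau I$ with $\tau>0$, and $\Sigma_q(\cdot,Q)\preceq\varsigma I$, then $\Ec_Q\le2(\varsigma+1/\tau)(\Dc_{Q'}-\Dc_Q)$.

(c) The function $J(t)=\Ec_{tI}$ satisfies $-2KJ\le J'\le K^2$.
\end{lemma}

\begin{proof}
(a) Let $g(u)$ be the integrand in \eqref{eq:kl}. By It\^o's formula, \eqref{eq:pde} and \eqref{eq:cov},
\[
g'(u)\ge-2\E[v^\top Q\Sigma_qQv]\ge-2\gamma K(u\gamma)g(u).
\]
Hence $g(u)\le a(\gamma)^2g(1)\le a(\gamma)^2\gamma n\Ec_Q$.

(b) Take a further observation $y'=x+(Q'-Q)^{-1/2}z'$ with independent noise. The pair $(\theta_Q,y')$ has the sufficient statistic $\theta_Q+(Q'-Q)y'$, which is distributed as $\theta_{Q'}$. By the chain rule, $n(\Dc_{Q'}-\Dc_Q)$ is the expected relative entropy between the two conditional laws of $y'$ given $\theta_Q$. Their means differ by $v$, and the law under $q$ has variance proxy $\varsigma+1/\tau$. Now apply \eqref{eq:dv}.

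(c) It\^o's formula gives $nJ'=\E\|\nabla v\|_F^2-2\E[v^\top\Sigma_qv]$. Both $\nabla v=\Sigma_p-\Sigma_q$ and $\Sigma_q\succeq0$ have operator norm at most $K$.
\end{proof}

\subsection{Interpolation Between Noise Levels}

The following lemma contains \eqref{eq:three}.

\begin{lemma}\label{lem:three}
For $0<s\le t<T$,
\[
J(t)\le J(s)^\vartheta\left[\frac{a(T)^3}{a(t)^3}J(T)\right]^{1-\vartheta},\qquad\vartheta=\frac{\ell(T)-\ell(t)}{\ell(T)-\ell(s)}.
\]
\end{lemma}

\begin{proof}
If $J(u)=0$ for some $u>0$, then $\psi(\cdot,uI)$ is constant, and uniqueness of Laplace transforms gives $p=q$. We may therefore assume $J>0$.

Take $Q=I$ in \eqref{eq:sde}. The density of $\theta_u$ is
\[
\pi_u(\theta)=(2\pi u)^{-n/2}\exp\big(\Lambda_p(\theta,uI)-|\theta|^2/(2u)\big).
\]
Its Fokker--Planck equation can be written as $\partial_u\pi_u+\mathrm{div}(w\pi_u)=0$, where
\[
w=m_p-\tfrac12\nabla\log\pi_u=\tfrac12(m_p+\theta/u).
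\]
Thus $\frac d{du}\int h\,\pi_u=\int(Dh)\pi_u$ with $D=\partial_u+w\cdot\nabla$. Let $\Asf=-\Delta-\nabla\log\pi_u\cdot\nabla$ act on each component of a vector field. With inner products and norms in $L^2(\pi_u)$, we have $\langle\Asf h,h'\rangle=\langle\nabla h,\nabla h'\rangle$. The last identity in \eqref{eq:pde} becomes
\[
Dv=\tfrac12\Asf v-f,\qquad f=\Sigma_qv,\qquad\|f\|\le K\|v\|.
\]

Put $X=\|v\|^2=nJ$, $Y=\|\nabla v\|^2$ and $\omega=Y/X$. We have $D\nabla v_i=\nabla Dv_i-(\nabla w)\nabla v_i$ and $2\nabla w=\Sigma_p+I/u$. Therefore
\[
X'=Y-2\langle v,f\rangle,\qquad Y'\ge\|\Asf v\|^2-2\langle\Asf v,f\rangle-(K+1/u)Y.
\]
The residual $e=\Asf v-\omega v$ satisfies $\|e\|^2=\|\Asf v\|^2-\omega Y$. Completing the square,
\[
X\omega'=Y'-\omega X'\ge\|e\|^2-2\langle e,f\rangle-(K+1/u)Y\ge-K^2X-(K+1/u)Y.
\]
Equivalently, $(u\omega)'+Ku\omega+uK^2\ge0$. Hence $F(u)=u\,a(u)(\omega(u)+K(u))$ is nondecreasing, because
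\[
F'=a\big[(u\omega)'+Ku\omega+uK^2+(uK)'\big]\ge a\,(uK)'\ge0.
\]

The formula for $X'$ gives $\omega-2K\le(\log J)'\le\omega$, so $F\ell'-3K\le(\log J)'\le F\ell'$. Integrating on $[s,t]$ and on $[t,T]$, and using the monotonicity of $F$, we find
\[
\log\frac{J(t)}{J(s)}\le F(t)(\ell(t)-\ell(s)),\qquad F(t)(\ell(T)-\ell(t))\le\log\frac{a(T)^3J(T)}{a(t)^3J(t)}.
\]
Multiply the first inequality by $\vartheta$ and the second by $1-\vartheta$, and add. The terms with $F(t)$ cancel, which proves the claim.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:mask} and~\ref{thm:lip}}

\begin{lemma}\label{lem:mask}
Let $\nu$ be a random mask ensemble. If $0<s\le\gamma$ and $1-\frac{\gamma-s}{\gamma a(s)}\le\delta$, then $\Dc_{sI}\le\E_{Q\sim\nu}\Dc_Q$. For $\mu=1$, the condition reads $\rho(s)\le\delta\rho(\gamma)$.
\end{lemma}

\begin{proof}
Fix $i$ and let $Q_-=\sum_{j\ne i}c_jP_j$ with $c_j\in\{0,s,\gamma\}$. Condition on $\theta_{Q_-}$, and consider the two conditional laws of $P_ix$ on the range of $P_i$. By \eqref{eq:cov} at $Q_-+uP_i$, their posteriors at SNR $u$ have covariance at most $K(u)I$. Let $g(u)$ be the relative entropy between their noisy observations at SNR $u$. Equation~\eqref{eq:kl} and Lemma~\ref{lem:basic}(b), applied to these two laws, give
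\[
g'(u)\le\Big(K(u)+\frac1{\gamma-u}\Big)(g(\gamma)-g(u)),\qquad0<u<\gamma.
\]
Since $g(0)=0$, Gr\"onwall's inequality yields $g(\gamma)-g(s)\ge g(\gamma)\frac{\gamma-s}{\gamma a(s)}$. Hence $g(s)\le\delta g(\gamma)$.

The chain rule gives $n\Dc_{Q_-+uP_i}=n\Dc_{Q_-}+\E g(u)$, and so
\[
\Dc_{Q_-+sP_i}\le(1-\delta)\Dc_{Q_-}+\delta\Dc_{Q_-+\gamma P_i}.
\]
Starting from $sI$, apply this inequality for $i=1,\dots,M$ in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
Constants depend only on $(\delta,\gamma,t)$. Let $L=\log(1/\eps)$, which we may take large, and define $s\le t$ by $\rho(s)=\delta\rho(\gamma)$. Lemmas~\ref{lem:mask} and~\ref{lem:basic}(a) give $\Dc_{sI}\le C\eps$. Lemma~\ref{lem:basic}(b) then gives
\[
J(s-1/L)\le CL\eps,\qquad J(s/2)\le C\eps,
\]
and Lemma~\ref{lem:basic}(c) gives $J(L)\le J(s/2)+1\le2$.

Apply Lemma~\ref{lem:three} at the levels $s-1/L$, $t+1/L$ and $L$. Since $\ell(L)=O(1/L)$, we have $\vartheta=\alpha+O(1/L)$, so $\eps^\vartheta\le C\eps^\alpha$. Therefore $J(t+1/L)\le CL^3\eps^\alpha$. For every $0\preceq Q\preceq tI$, parts (b) and (a) of Lemma~\ref{lem:basic} now yield
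\[
\Ec_Q\le2(1+L)\Dc_{(t+1/L)I}\le CL\,J(t+1/L)\le CL^4\eps^\alpha.
\]

For the Wasserstein bound, let $u\ge u_0=\max(1,s)$ and use the levels $s/2$, $u$ and $2u$. Then $c/u\le\vartheta\le C/u$, so $u^\vartheta\le C$. Also $J(2u)\le J(u)+1/u$ by Lemma~\ref{lem:basic}(c). Hence
\[
J(u)\le(C\eps)^\vartheta\big[8(J(u)+1/u)\big]^{1-\vartheta}\le Ce^{-cL/u}(J(u)+1/u).
\]
Choose $u_1=c'L$ with $c'$ so small that $Ce^{-c/c'}\le1/2$. Then $J(u)\le2Ce^{-cL/u}/u$ on $[u_0,u_1]$. On $[0,u_0]$ we have $J(u)\le a(u_0)^2J(u_0)$ by Lemma~\ref{lem:basic}(c). Thus
\[
\int_0^{u_1}\frac{\sqrt{J(u)}}{1+u}\,du\le Ce^{-cL/(2u_0)}+C\int_0^\infty u^{-3/2}e^{-cL/(2u)}du\le\frac C{\sqrt L}.
\]

Let $\theta_u$ and $\theta_u'$ solve \eqref{eq:sde} with $Q=I$ for $p$ and $q$, using the same Brownian motion. Their distance grows at rate at most $|v(\theta_u,uI)|+K(u)|\theta_u-\theta_u'|$. By Gr\"onwall's and Minkowski's inequalities,
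\[
\big(\E|\theta_{u_1}-\theta'_{u_1}|^2\big)^{1/2}\le(1+u_1)\int_0^{u_1}\frac{\sqrt{nJ(u)}}{1+u}\,du\le Cu_1\sqrt{n/L}.
\]
The laws of $\theta_{u_1}/u_1$ and $\theta_{u_1}'/u_1$ are within $\sqrt{n/u_1}$ of $p$ and $q$ in $\Wc_2$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Choose $s\in(0,\min(\gamma,t))$ small enough for Lemma~\ref{lem:mask}. As before, $J(s/2)\le C\eps$, and $J(T)\le J(s/2)+T\le C$. Let $t_1=(t+T)/2$. Lemma~\ref{lem:three} at the levels $s/2$, $t_1$ and $T$ gives $J(t_1)\le C\eps^\vartheta$ with $\vartheta>0$. By Lemma~\ref{lem:basic}, $\Ec_{Q_\star}\le C\Dc_{t_1I}\le CJ(t_1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

We show that the training error controls the first $k+1$ cumulants, that these control $J$ at low SNR, and then apply Lemma~\ref{lem:three}. Tensor norms are Frobenius norms. In Steps 1--4, $C$ depends only on $k$ and $\gamma$.

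\textbf{Step 1: a bound on derivatives.} For all $w\in\R^n$ and $i\ge1$, at every $(\theta,Q)$,
\begin{equation}\label{eq:cum}
\|\nabla^i(w\cdot m_p)\|\le i!\,|w|.
\end{equation}
We use the standard device of iterating the Poincar\'e inequality. For a symmetric tensor $S$ of order $i$, define the Appell polynomial
\[
A_S(x)=\Big\langle S,\nabla_\xi^i\,e^{\xi\cdot x-\Lambda_p(\theta+\xi,Q)+\Lambda_p(\theta,Q)}\big|_{\xi=0}\Big\rangle.
\]
For $i\ge1$, it has mean zero under $p_{\theta,Q}$, and $\partial_lA_S=iA_{S_l}$, where $S_l$ is the $l$th slice of $S$. Induction gives $\E A_S^2\le(i!)^2\|S\|^2$. Since $\langle S,\nabla^i(w\cdot m_p)\rangle=\mathrm{Cov}(w\cdot x,A_S)$, Cauchy--Schwarz proves \eqref{eq:cum}. The same bound holds for $m_q$ and $\tilde m$.

\textbf{Step 2: a system of inequalities.} Fix $Q\preceq\gamma I$. Let $\tilde\theta_u$ solve \eqref{eq:sde} with $\tilde m$ in place of $m_p$, using the same Brownian motion. The maps $m_p$, $\tilde m$ and $v$ are $1$-Lipschitz, so
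\[
\Big|\frac d{du}(\theta_u-\tilde\theta_u)\Big|\le\gamma|\theta_u-\tilde\theta_u|+\frac\gamma2\min\big\{|v(\theta_u,uQ)|,|v(\tilde\theta_u,uQ)|\big\}.
\]
Let $V_j=\nabla^{j+1}\psi$, a symmetric tensor of order $j+1$, and set
\[
\|V_j\|_Q^2=\langle V_j,(I\otimes Q^{\otimes j})V_j\rangle,\qquad h_j(u)=\frac1n\E\|V_j(\tilde\theta_u,uQ)\|_Q^2.
\]
Since $V_0=v$, Gr\"onwall's inequality shows that for $0<s\le1$,
\begin{equation}\label{eq:compare}
C^{-1}\sup_{u\le s}\Ec_{uQ}\le\sup_{u\le s}h_0(u)\le C\sup_{u\le s}\Ec_{uQ}.
\end{equation}

Differentiate $\Lc_{\tilde m}\psi=0$ a total of $j+1$ times. By the Leibniz rule, $-\Lc_{\tilde m}V_j$ is a sum of $2^{j+1}-1$ terms. Each is obtained from some $V_{j+1-i}$ with $i\ge1$ by passing one index through $Q$ and then through the linear map $w\mapsto\nabla^i(w\cdot\tilde m)$. In the norm $\|\cdot\|_Q$ of such a term, all indices of $V_{j+1-i}$ except at most one carry a factor $Q^{1/2}$. By \eqref{eq:cum} and symmetry, this norm is at most $C\|V_{j+1-i}\|_Q$. The quadratic variation term in It\^o's formula is $h_{j+1}$. Hence
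\begin{equation}\label{eq:hier}
|h_j'-h_{j+1}|\le C\sum_{i\le j}h_i,\qquad0\le j\le k.
\end{equation}

\textbf{Step 3: from training error to cumulants.} Put $Z_j=\sum_{i\le j}h_i$. By \eqref{eq:hier}, $Z_j'\ge h_{j+1}-CZ_j$. Thus, for $u\le s\le1$,
\[
Z_j(u)\le CZ_j(s),\qquad\int_0^sZ_{j+1}\le CZ_j(s).
\]
Together these give $Z_{j+1}(s/2)\le CZ_j(s)/s$ for $j<k$. Iterating from $s=1$ yields $Z_k(0)\le Ch_0(1)$.

The last identity in \eqref{eq:pde} gives $\frac d{du}\Ec_{uQ}\ge-2\gamma\Ec_{uQ}$, so $h_0(1)\le C\Ec_Q$ by \eqref{eq:compare}. Therefore $\|V_j(0,0)\|_Q^2\le Cn\Ec_Q$ for $j\le k$. The tensor $V_j(0,0)$ is a difference of cumulants and does not depend on $Q$. Averaging over $\nu$ and using Assumption~\ref{as:cover},
\begin{equation}\label{eq:small}
\|V_j(0,0)\|^2\le Cn\eps_0/\lambda,\qquad0\le j\le k.
\end{equation}

\textbf{Step 4: from cumulants to low SNR.} Apply Step 2 with $Q=I$ and $\gamma=1$. Let $M_j=\sup_{u\le s}h_j(u)$, where $s\le1/2$. By \eqref{eq:cum}, $M_{k+1}\le C$. By \eqref{eq:hier} and \eqref{eq:small},
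\[
M_j\le C\eps_0/\lambda+sM_{j+1}+Cs\sum_{i\le j}M_i,\qquad j\le k.
\]
The weighted sum $Z=\sum_{j\le k}(2s)^jM_j$ therefore satisfies
\[
Z\le C\eps_0/\lambda+(\tfrac12+Cs)Z+Cs^{k+1}.
\]
For all sufficiently small $s$, this and \eqref{eq:compare} give $J(s)\le C(\eps_0/\lambda+s^{k+1})$. We first choose $s\le t$, and then $\eps_0$, so small that $J(s)\le\rho(s)^k$.

\textbf{Step 5: transfer.} Let $t_1=t+1/k$ and $T=t_1+k$. Lemma~\ref{lem:basic}(c) gives $J(T)\le2$. Apply Lemma~\ref{lem:three} at the levels $s$, $t_1$ and $T$. Since $\ell(T)<0$,
\[
\vartheta\ell(s)\le\vartheta(\ell(s)-\ell(T))=\ell(t_1)-\ell(T).
\]
Consequently,
\[
J(t_1)\le2(1+T)^3\big(\rho(t_1)/\rho(T)\big)^k\le C(t)\,k^3\rho(t)^k.
\]
Finally, Lemma~\ref{lem:basic} gives $\Tc_t\le2(1+k)\Dc_{t_1I}\le C(t)\,kJ(t_1)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We perturb a Gaussian prior by a random interaction of order $k$. Fix $k\ge2$ and let $n\to\infty$. In part (b), it suffices to treat an arbitrary sequence of lists $Q_1,\dots,Q_N$. Put $\eta=k^{-2}$ and $\beta=c_0k^{-5}$, where $c_0$ is a small absolute constant. In Steps 1--5, $C$ denotes an absolute constant, and $o_P(1)$ denotes a term that tends to zero in probability.

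\textbf{Step 1: the priors.} Let $\Pi$ be the orthogonal projection of $(\R^n)^{\otimes k}$ onto a subspace of symmetric tensors with
\begin{equation}\label{eq:rank}
k!\,\rank\Pi\ge n^k/2.
\end{equation}
Let $W$ be a tensor with independent standard Gaussian entries. For $0\le b\le\beta$, define
\begin{gather*}
g(x)=\frac2{1+|x|^2/n},\qquad\phi(x)=\frac{g(x)x}{\sqrt n},\qquad\Phi(x)=\Pi\phi(x)^{\otimes k},\\
U_b(x)=b\sqrt n\langle W,\Phi(x)\rangle-\tfrac12b^2n\|\Phi(x)\|^2.
\end{gather*}
We take $p=\mathcal N(0,I/(1+\eta))$ and $q_b\propto e^{U_b}p$. The final choice will be $q=q_\beta$ for a suitable realization of $W$.

Unit vectors satisfy $\|\otimes_iu_i-\otimes_iu_i'\|^2\le\sum_i|u_i-u_i'|^2$. By the Sudakov--Fernique inequality, the supremum of $\langle\Pi W,u_1\otimes\dots\otimes u_k\rangle$ over unit vectors has mean at most $k\sqrt n$. By Gaussian concentration, it is at most $2k\sqrt n$ on an event $\Omega$ of probability $1-o(1)$.

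We have $|\phi|\le1$, and the first two derivatives of $\phi$ have operator norms at most $C/\sqrt n$ and $C/n$. On $\Omega$, therefore,
\[
|\nabla U_b|\le C\beta k^2\sqrt n\le\eta\sqrt n,\qquad\|\nabla^2U_b\|_{\rm op}\le C\beta k^3\le\eta.
\]
In particular, $p$ and $q_b$ satisfy Assumption~\ref{as:slc} on $\Omega$.

\textbf{Step 2: a formula for the relative entropy.} Draw $\theta_Q$ under $p$, independently of $W$. A bar denotes the mean under the posterior $(q_b)_{\theta_Q,Q}$. Let $G_Q(b)=\E\|\overline\Phi\|^2\in[0,1]$, with the expectation over $W$ and $\theta_Q$. We have
\[
n\Dc_Q(p,q_b)=F_0-F_Q,\qquad F_Q=\E_{\theta_Q}\log\int e^{U_b}dp_{\theta_Q,Q}.
\]
Gaussian integration by parts in $W$ gives
\[
\frac d{db}\E_WF_Q=bn\,\E\Big[\overline{\|\Phi\|^2}-\|\overline\Phi\|^2\Big]-bn\,\E\,\overline{\|\Phi\|^2}=-bnG_Q(b).
\]
Also, $\Dc_Q$ is a $(2b/\sqrt n)$-Lipschitz function of $W$. Hence
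\begin{equation}\label{eq:interp}
\Dc_Q(p,q_b)=\int_0^bu\,\big(G_Q(u)-G_0(u)\big)\,du+o_P(1).
\end{equation}
The same identity holds after averaging over any law of $Q$.

\textbf{Step 3: evaluating $G_Q$.} The estimates in this step are uniform in $Q$ and $b$. Work on $\Omega$, and let $x,x'$ be independent samples from the posterior of $q_b$. Both $\phi(x)\cdot\phi(x')$ and $\phi(x)\cdot\bar\phi$ lie in $[-1,1]$ and have mean $|\bar\phi|^2$. By the Poincar\'e inequality, their variances are at most $C/n$. Thus
\[
\big\|\overline{\phi^{\otimes k}}-\bar\phi^{\otimes k}\big\|^2=\E_{x,x'}(\phi(x)\cdot\phi(x'))^k-2\E_x(\phi(x)\cdot\bar\phi)^k+|\bar\phi|^{2k}=o(1).
\]
Moreover, $|\mathrm{Cov}(g(x),x)|\le2$. It follows that
\begin{equation}\label{eq:factor}
G_Q(b)=\E\|\Pi\bar\phi^{\otimes k}\|^2+o(1),\qquad\bar\phi=\bar g\,m_{q_b}/\sqrt n+o_P(1).
\end{equation}

The Gaussian $p_{\theta,Q}$ has covariance at most $I$. Its transport and logarithmic Sobolev inequalities \citep{bgl} give
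\[
\Wc_2\big(p_{\theta,Q},(q_b)_{\theta,Q}\big)\le\sup|\nabla U_b|\le\eta\sqrt n.
\]
So $|m_{q_b}-m_p|\le\eta\sqrt n$, and the two posterior means of $g$ differ by at most $2\eta$. Under $p$, we have $|g(x)-1|\le\eta+o_P(1)$. Therefore
\begin{equation}\label{eq:near}
|\bar\phi-m_p/\sqrt n|\le C\eta+o_P(1).
\end{equation}
Here $m_p(\theta_Q,Q)$ is a centered Gaussian vector whose covariance $\Gamma_Q$ satisfies
\begin{equation}\label{eq:gamma}
(1+\eta)^{-2}Q(I+Q)^{-1}\preceq\Gamma_Q\preceq Q(I+Q)^{-1}.
\end{equation}
Combining these estimates,
\begin{equation}\label{eq:upper}
G_Q(b)\le\big(\sqrt{r(Q)}+C\eta\big)^{2k}+o(1).
\end{equation}

\textbf{Step 4: the denoising error is large.} Write $\rho=\rho(t)$. For a symmetric tensor $S$, the degree-$k$ Hermite component of $\langle S,z^{\otimes k}\rangle$ has variance $k!\|S\|^2$. Summing over an orthonormal basis of the range of $\Pi$, and using \eqref{eq:rank}, gives $\E\|\Pi z^{\otimes k}\|^2\ge n^k/2$.

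At $Q=tI$, the vector $m_p$ is a multiple of a standard Gaussian. Exceptional events are negligible, because $|m_p|/\sqrt n$ has bounded moments of all orders. By \eqref{eq:factor}--\eqref{eq:gamma},
\[
\sqrt{G_{tI}(b)}\ge(1+\eta)^{-k}\sqrt{\rho^k/2}-Ck\eta(\sqrt\rho+C\eta)^{k-1}-o(1).
\]
Also $G_0(b)\le(C\eta)^{2k}+o(1)$ by \eqref{eq:upper}. Since $k\eta=1/k$, we get $G_{tI}-G_0\ge\rho^k/4$ for $k\ge k_0(t)$ and large $n$. By \eqref{eq:interp} and Lemma~\ref{lem:basic}(a), with probability $1-o(1)$,
\begin{equation}\label{eq:large}
\Ec_{tI}(p,q_\beta)\ge c(t)\,k^{-10}\rho^k.
\end{equation}

\textbf{Step 5: proof of (a).} Let $\Pi$ project onto all symmetric tensors, so that \eqref{eq:rank} holds. We have $r(Q+\eta I)\le r(Q)+\eta$. For $k\ge k_0(r)$ and large $n$, \eqref{eq:upper} and $G\le1$ give $\E_{\nu_n}G_{Q+\eta I}(b)\le2r^k$. By \eqref{eq:interp} and Lemma~\ref{lem:basic}(b), with probability $1-o(1)$,
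\[
\Ec_{\nu_n}(p,q_\beta)\le2(1+k^2)\,\E_{\nu_n}\Dc_{Q+\eta I}\le4(1+k^2)\beta^2r^k\le r^k.
\]
Take $k=\lceil\log\eps/\log r\rceil$. Then $r^k\le\eps$ and $\rho^k\ge\rho\,\eps^{\log\rho/\log r}$, so \eqref{eq:large} proves (a).

\textbf{Step 6: proof of (b).} Let $\Vc_j$ be the range of $Q_j$. Let $\Pi$ project onto the symmetric tensors that are orthogonal to $\R^n\otimes\Vc_j^{\otimes(k-1)}$ for every $j$. Each $j$ imposes at most $n\binom{\dim\Vc_j+k-2}{k-1}$ linear constraints. Hence
\[
k!\,\rank\Pi/n^k\ge1-Nk\delta^{k-1}-o(1).
\]
Let $k$ be the least positive integer with $Nk\delta^{k-1}\le1/4$. Then \eqref{eq:rank} holds for large $n$, and
\[
k=\frac{\log N+\log\log N}{\log(1/\delta)}+O_\delta(1).
\]
Thus \eqref{eq:large} gives the stated lower bound. It remains to make the training errors small.

Let $|w|\le1$, and write $w=w_1+w_2$ with $w_1\in\Vc_j$ and $w_2\perp\Vc_j$. In the expansion of $w^{\otimes k}$, the projection $\Pi$ annihilates the terms with fewer than two factors $w_2$. Therefore
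\begin{equation}\label{eq:double}
\|\Pi w^{\otimes k}\|^2\le\sum_{i\ge2}\binom ki|w_2|^{2i}|w_1|^{2(k-i)}\le\binom k2\mathrm{dist}(w,\Vc_j)^4.
\end{equation}

Fix $j$. We prove by induction over $\tau=1,\frac12,\frac14,\dots$ that, for each fixed $b\le\beta$,
\begin{equation}\label{eq:induct}
\Ec_{Q_j+\tau I}(p,q_b)\le\tau\quad\text{and}\quad\Ec_{Q_j}(p,q_b)\le\tau\quad\text{with probability }1-o(1).
\end{equation}
For $\tau=1$, this follows from $|v|\le\eta\sqrt n$ on $\Omega$.

Assume \eqref{eq:induct}, and put $Q=Q_j+\tau I$. On $\Omega$, the map $v$ is $1$-Lipschitz, and $\theta_Q$ is Gaussian with covariance bounded in terms of $\gamma$. Concentration gives $|v|/\sqrt n\le\sqrt\tau+o_P(1)$. By \eqref{eq:gamma}, we also have $\mathrm{dist}(m_p,\Vc_j)/\sqrt n\le\sqrt\tau+o_P(1)$. Since $\bar g\le2$, \eqref{eq:factor} yields
\[
\mathrm{dist}(\bar\phi,\Vc_j)\le4\sqrt\tau+o_P(1).
\]
Then \eqref{eq:double} gives $G_Q(b)\le128k^2\tau^2+o(1)$ for each $b$. By \eqref{eq:interp} and dominated convergence, $\Dc_Q\le65\beta^2k^2\tau^2$ with probability $1-o(1)$. Lemma~\ref{lem:basic}(b), with gap $\tau/2$, bounds both $\Ec_{Q_j+\tau I/2}$ and $\Ec_{Q_j}$ by
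\[
(6/\tau)\Dc_Q\le390\beta^2k^2\tau\le\tau/2.
\]
This completes the induction. We stop when $\tau\le\eps$ and take a union bound over the $N$ degradations. \qed

\subsection{Proof of Theorem~\ref{thm:periodic}}

Let $k=\lfloor(\log N-5\log\log N)/\log(1/\delta)\rfloor$, so that $N\delta^k\ge\log^5N$. Include each point of $\mathbb Z_d^2$ in a set $S$ independently with probability $\delta(1-1/k)$. By Markov's inequality, $|S|\le\delta N$ with probability at least $1/k$.

A set $F$ of $k$ points has $|F-F|\le k^2$, so greedy selection finds at least $N/k^2$ disjoint translates of $F$. Each lies in $S$ with probability at least $\delta^k/4$. The probability that some such $F$ has no translate in $S$ is therefore at most
\[
N^k\exp\big(-N\delta^k/(4k^2)\big),
\]
which is below $1/k$ for large $N$. Hence some $S$ with $|S|\le\delta N$ contains a translate of every set of $k$ points.

Extend $S$ periodically. Any $j\le k$ pixels are then observed together by at least one shift, so the diagonal matrix $\E_\nu[Q^{\otimes j}]$ has entries at least $\gamma^j/N$. Theorem~\ref{thm:cover} applies, and $\rho(t)^k\le\rho(t)^{-1}(N/\log^5N)^{-\kappa}$ gives the bound. If $p$ and $q$ are stationary, shifting the mask does not change $\Ec_Q(p,q)$. \qed

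\subsection{Proof of Theorem~\ref{thm:sr}}

\textbf{The priors.} Choose a square window $B$ so large that, for every degradation and every shift, fewer than $|B|$ rows have support meeting $B$. Each shifted degradation then has a nonzero null vector supported in $B$. There are finitely many distinct shifts, so we obtain finitely many such vectors $w_i\in\R^B$, which do not depend on $m$. Let $P(\omega)=\prod_i(w_i\cdot\omega)^2$, and let $f$ be the function on $\R^B$ with Fourier transform
\[
\hat f(\omega)=e^{-|\omega|^2/2}+\beta P(\omega)e^{-|\omega|^2/4}.
\]
Then $f$ is the standard Gaussian density times $1+\beta h$, where $h(\xi)$ is a real polynomial times $e^{-|\xi|^2/2}$. For a small fixed $\beta>0$, it is a probability density with $-\nabla^2\log f\succeq\frac12I$.

For each pixel $j$, draw an independent sample from $f$ and place it on the window $B+j$. Let $q$ be the law of the sum of these patches, multiplied by $(2|B|)^{-1/2}$. Let $p=\mathcal N(0,I/2)$ be the law obtained with $\beta=0$. Both are stationary. The linear map $A$ from patches to images satisfies $AA^\top=I/2$. Marginals preserve strong log-concavity by Pr\'ekopa's theorem, so Assumption~\ref{as:slc} holds. The characteristic functions satisfy
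\begin{equation}\label{eq:ghost}
\hat q(\omega)=\hat p(\omega)\prod_j\Big(1+\beta P(\omega_j)e^{|\omega_j|^2/4}\Big),\qquad\omega_j=(2|B|)^{-1/2}\,\omega|_{B+j}.
\end{equation}

\textbf{Proof of (a).} Let $\omega$ lie in the row space of a shifted degradation $H$. For each $j$, some $w_i$ is orthogonal to $\omega_j$, so both $P$ and $\nabla P$ vanish at $\omega_j$. Thus $\hat q=\hat p$ and $\nabla\hat q=\nabla\hat p$ on the row space. For $y=Hx+\sigma z$, the transforms $\E e^{\mathrm i\zeta\cdot y}$ and $\E[xe^{\mathrm i\zeta\cdot y}]$ are therefore the same under both priors. The first determines the density of $y$, and the second determines its product with $\E[x\mid y]$. Hence $\Rsf_p=\Rsf_q$.

\textbf{Proof of (b).} Fix $\omega$ supported in $B$ with $P(\omega)>0$. Every factor in \eqref{eq:ghost} is at least one, so $\hat q(\omega)-\hat p(\omega)\ge c>0$, uniformly in $m$. Let $\omega^{(j)}$ be the shift of $\omega$ by $j$, and put $F(y)=\sum_j\cos(\omega^{(j)}\cdot y)$. This function is $\|\omega\|_1\sqrt n$-Lipschitz.

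For $y=x+z/\sqrt t$, the means of $F$ under $p$ and $q$ differ by at least $c\,e^{-|\omega|^2/(2t)}n$. Under $q$, it is sub-Gaussian with variance proxy $(1+1/t)\|\omega\|_1^2n$. By \eqref{eq:dv}, $\Dc_{tI}$ is bounded below by a positive constant that does not depend on $m$. Lemma~\ref{lem:basic}(a) gives the same conclusion for $\Ec_{tI}$. \qed

\end{document}
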